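# Probabilistic reachable and invariant sets for Gaussian disturbances with unknown correlation: the sharp level $p^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear discrete-time system with $n$ states is considered, driven by a zero-mean Gaussian process whose samples have a common covariance and an arbitrary, unknown correlation in time. Take any closed convex region that contains a single sample with probability $p$, and shift it so that its conditional mean is the origin; symmetric regions need no shift. It is proved that the robust reachable sets of this region, and every robust invariant set containing the initial state, contain the state at each time with probability at least $p^n$. The bound is attained for every $n$ and $p$. It follows from a new inequality for Minkowski sums that contains the Gaussian correlation inequality. A semidefinite program gives a system-dependent exponent that never exceeds $n$.

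## 1 Introduction

Stochastic model predictive control turns chance constraints into deterministic ones by means of probabilistic reachable and invariant sets, see [4,8,10]. Since many algorithms are available for the robust counterparts of these sets [3], it is tempting to replace the random disturbance by a confidence region and to carry out a robust design. The difficulty is that the disturbance typically leaves the region sooner or later, so that the robust argument no longer applies.

For independent disturbances, [7] gives conditions under which the robust design keeps the confidence level, and verifies them for common ellipsoidal and box constructions. Ellipsoidal bounds for saturated systems are given in [9]. Correlated disturbances are treated by Fiacchini and Alamo [6]. From bounds on the correlation matrices they compute an enlarged covariance $\Gamma_w$, the correlation bound. They then show that the robust reachable sets and robust invariant ellipsoids of the disturbance set $\mathbb B(\Gamma_w,r)$ have violation level $n/r$.

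Their construction suggests the following question. Suppose that the enlarged ellipsoid is replaced by a confidence region of *one* sample, of any convex shape, and that nothing is known about the correlation. Which violation level survives?

For jointly Gaussian samples and a symmetric region of probability $p$, Royen's correlation inequality [19] guarantees $p^k$ after $k$ steps, which is useless for invariance. In this paper it is shown that the horizon can be replaced by the dimension: the exact worst-case probability is $p^n$. Nonsymmetric regions are covered after a shift. The underlying result, Proposition 2, says that jointly Gaussian zero-mean vectors $X_i\in\mathbb R^n$ and symmetric closed convex sets $K_i$ satisfy
$$\Pr\Big\{\sum_iX_i\in\sum_iK_i\Big\}\ \ge\ \prod_i\Pr\{X_i\in K_i\}^{c_i},\qquad 0\le c_i\le1,\quad\sum_ic_i\le n .$$
The exponents depend neither on the correlations nor on the sets.

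The closest mathematical results are Royen's inequality, its extension to centered sets [17], and Barthe's reverse Brascamp–Lieb inequality [2]. In the Gaussian form of the latter, the covariance of the sum is prescribed by the data, whereas here it is unknown. The recent inequality in [15] allows different covariances, for scalar combinations of two sets. The reduction to quadratic functions used below is due to Nakamura and Tsuji [16], Milman [13], and Milman, Nakamura and Tsuji [14]. The exponents are a spectral-norm variant of Lewis weights [11,5,12]. What appears to be new is the determinant inequality that connects these tools, Property 1, together with the resulting bounds.

*Notation:* The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. Sums of sets are Minkowski sums, and $W-v$ is the translate of $W$ by the vector $-v$. A set is symmetric if $W=-W$. For $\Gamma\succeq0$, $\mathbb B(\Gamma,r)=\{\Gamma^{1/2}u:\ |u|^2\le r\}$. The standard normal distribution function is $\Phi$. Jointly Gaussian vectors may have a singular joint covariance.

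## 2 Sample weights

Consider the system
$$x_{k+1}=Ax_k+Bw_k,\qquad x_k\in\mathbb R^n,\quad w_k\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The samples $w_k$ are jointly Gaussian, and each has distribution $\mathcal N(0,I)$.

**Remark 1.** The additive term has covariance $\Gamma=BB^\top$, which may be singular. No condition is imposed on $\mathrm E\{w_iw_j^\top\}$ for $i\ne j$. The process need not be stationary, and $A$ need not be stable.

The forced response of (1) is a sum of the form
$$z=\sum_{i=1}^kM_iw_i,\qquad M_i\in\mathbb R^{n\times m_i}, \tag{2}$$
with jointly Gaussian $w_i\sim\mathcal N(0,I_{m_i})$. Terms with $M_i=0$ are discarded and given weight zero. The following definition measures how much each remaining sample counts.

**Definition 1 (Sample weights).** Positive numbers $c_1,\dots,c_k$ are sample weights for $M_1,\dots,M_k$ if
$$M_iM_i^\top\preceq c_i^2\,Q\quad\text{for all } i,\qquad\text{where}\quad Q=\sum_{j=1}^k\frac1{c_j}M_jM_j^\top . \tag{3}$$

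### 2.1 Computation of the sample weights

**Proposition 1.** *There is a componentwise smallest vector $c^*$ of sample weights. It satisfies*
$$c_i^*\le1,\qquad\sum_ic_i^*\le\operatorname{rank}[M_1\ \cdots\ M_k]\le n .$$
*Moreover $c_i^*=1/s_i^*$, where $s^*$ is the unique solution of*
$$\max_{s_1,\dots,s_k\ge1}\ \sum_is_i\quad\text{s.t.}\quad\begin{bmatrix}\sum_js_jM_jM_j^\top&s_iM_i\\ s_iM_i^\top&I\end{bmatrix}\succeq0\quad\text{for all } i. \tag{4}$$

*Proof.* After restriction to the span of the columns of the $M_i$, the rank can be taken equal to $n$. Put $Q(s)=\sum_js_jM_jM_j^\top$. By the Schur complement, the matrix constraints in (4) read $s_i^2M_iM_i^\top\preceq Q(s)$, which is (3) with $c_i=1/s_i$.

The feasible set is closed and contains $(1,\dots,1)$. It is bounded, because its largest coordinate $s_i$ satisfies
$$s_i^2\operatorname{tr}M_iM_i^\top\le s_i\sum_j\operatorname{tr}M_jM_j^\top .$$
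Hence a maximizer $s^*$ exists.

Since $Q(s)$ is monotone in $s$, the componentwise maximum of two positive vectors satisfying the matrix constraints also satisfies them. Therefore $s^*$ dominates every such vector. This proves uniqueness and the minimality of $c^*$.

Write $Q=Q(s^*)\succ0$. Increasing $s_i$ only relaxes the constraints with other indices, so the $i$-th constraint is active, that is, $(s_i^*)^2\lambda_{\max}(M_i^\top Q^{-1}M_i)=1$. It follows that
$$\sum_ic_i^*=\sum_is_i^*\lambda_{\max}(M_i^\top Q^{-1}M_i)\le\sum_is_i^*\operatorname{tr}(M_i^\top Q^{-1}M_i)=\operatorname{tr}(Q^{-1}Q)=n.\qquad\blacksquare$$

When each $M_i$ is a single column, the $c_i^*$ are the $\ell_1$ Lewis weights [11,5].

Denote by $\nu_k$ the sum of the smallest weights for $B,AB,\dots,A^{k-1}B$. Then $\nu_k\le n$ for all $k$. The next bound is explicit and does not involve the dimension.

**Corollary 1.** *Suppose that $a^2\Gamma\preceq A\Gamma A^\top\preceq b^2\Gamma$, with $0\le a\le b$ and $0<b<1$. Then*
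$$\nu_k\le\frac{1-a^2/b}{1-b}\qquad\text{for all } k\ge1 .$$

*Proof.* Let $\alpha=a^2/b\le b$ and $\sigma=\sum_{j<k}\alpha^j$. Assign $c_j=b^j/\sigma$ to $A^jB$. Then $Q\succeq\sigma^2\Gamma$, and hence $c_j^2Q\succeq b^{2j}\Gamma\succeq A^j\Gamma(A^j)^\top$. Thus (3) holds, and
$$\nu_k\le\sum_{j<k}c_j=\frac{(1-b^k)(1-\alpha)}{(1-b)(1-\alpha^k)}\le\frac{1-\alpha}{1-b}.\qquad\blacksquare$$

## 3 Probabilistic reachable and invariant sets

Two properties are established first, and the main inequality is deduced from them.

Fix the sum (2), its covariance $\Sigma$ and sample weights $c_i$. Restrict to the span of the columns of the $M_i$, whose dimension is still called $n$, and change coordinates so that $Q=I$. The matrices $N_i=M_i/\sqrt{c_i}$ then satisfy
$$\sum_iN_iN_i^\top=I,\qquad N_i^\top N_i\preceq c_iI. \tag{5}$$

The least-norm formula will be used repeatedly. If $R_i\succ0$ and $R=\sum_iN_iR_iN_i^\top$, then
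$$x^\top R^{-1}x=\min\Big\{\sum_ic_i\,u_i^\top R_i^{-1}u_i:\ \sum_iM_iu_i=x\Big\}, \tag{6}$$
with the minimum attained at $u_i=R_iM_i^\top R^{-1}x/c_i$.

**Property 1.** *Let $P_i\succ0$ be of size $m_i$, and let $P=\sum_iN_iP_iN_i^\top$. Whatever the correlations among the $w_i$,*
$$\log\det(I+P^{-1}\Sigma)\le\sum_ic_i\log\det(I+P_i^{-1}). \tag{7}$$

*Proof.* Define, for $t>0$,
$$\psi(t)=\log\Big(1+\frac1t\Big)-\frac1{1+t}.$$
Since $\psi'(t)=-1/(t(1+t)^2)$ and $\psi(\infty)=0$, the function $\psi$ is convex and positive.

Concavity of $\log\det$ at the point $P+I$ gives
$$\log\det(P+\Sigma)\le\log\det(P+I)+\operatorname{tr}\big((P+I)^{-1}(\Sigma-I)\big).$$
Subtracting $\log\det P$ yields
$$\log\det(I+P^{-1}\Sigma)\le\operatorname{tr}\psi(P)+\operatorname{tr}\big((I+P)^{-1}\Sigma\big). \tag{8}$$
The two terms on the right are bounded separately.

Apply (6) with $R_i=I+P_i$, for which $R=I+P$. It gives, for every realization,
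$$z^\top(I+P)^{-1}z\le\sum_ic_i\,w_i^\top(I+P_i)^{-1}w_i .$$
The expectation of the right-hand side does not involve the correlations, and so
$$\operatorname{tr}\big((I+P)^{-1}\Sigma\big)\le\sum_ic_i\operatorname{tr}(I+P_i)^{-1}. \tag{9}$$

Next, let $e$ be a unit eigenvector of $P$. Its eigenvalue is $\lambda=\sum_i(N_i^\top e)^\top P_i(N_i^\top e)$, and $\sum_i|N_i^\top e|^2=1$ by (5). Thus $\lambda$ is a convex combination of eigenvalues of the $P_i$, and Jensen's inequality gives
$$\psi(\lambda)\le\sum_ie^\top N_i\psi(P_i)N_i^\top e .$$
Sum over an orthonormal eigenbasis and use $\psi(P_i)\succeq0$ together with (5):
$$\operatorname{tr}\psi(P)\le\sum_i\operatorname{tr}\big(\psi(P_i)N_i^\top N_i\big)\le\sum_ic_i\operatorname{tr}\psi(P_i). \tag{10}$$
Substituting (9) and (10) into (8) proves (7). $\blacksquare$

The second property passes from quadratic functions to convex ones. Its proof adapts the doubling argument of [16,13,14]. When all the means $\bar w_i$ below vanish, it also follows from Property 1 and [14, Theorem 1.10].

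Fix $\Lambda>0$. Let $\mathcal C$ be the class of finite functions $V$, on a Euclidean space, such that $V$ and $\Lambda|\cdot|^2-V$ are both convex. A tuple $(V,V_1,\dots,V_k)$ of functions in $\mathcal C$ is called *admissible* if
$$V\Big(\sum_iM_iu_i\Big)\le\sum_ic_iV_i(u_i)\qquad\text{for all } u_1,\dots,u_k .$$
Define
$$F(V)=-\log\mathrm E\{e^{-V(z)}\},\qquad F_i(V_i)=-\log\mathrm E\{e^{-V_i(w_i)}\}.$$
These are finite, since a convex function has an affine minorant. Let $\mu_i$ be the probability measure with density proportional to $e^{-V_i}$ with respect to $\mathcal N(0,I)$. Denote its mean by $\bar w_i$, and put $\bar z=\sum_iM_i\bar w_i$.

**Property 2.** *Every admissible tuple satisfies*
$$D:=F\big(V(\cdot+\bar z)\big)-\sum_ic_iF_i(V_i)\le0 .$$

*Proof.* The proof has four steps.

(i) *A uniform bound.* Jensen's inequality, applied to the exponential and then to $\Lambda|\cdot|^2-V$, gives
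$$F\big(V(\cdot+\bar z)\big)\le\mathrm E\{V(z+\bar z)\}\le V(\bar z)+\Lambda\operatorname{tr}\Sigma .$$
From $\int e^{V_i}d\mu_i=e^{F_i(V_i)}$ it follows likewise that $F_i(V_i)\ge\int V_i\,d\mu_i\ge V_i(\bar w_i)$. Hence
$$D\le V(\bar z)-\sum_ic_iV_i(\bar w_i)+\Lambda\operatorname{tr}\Sigma\le\Lambda\operatorname{tr}\Sigma. \tag{11}$$
Let $\delta$ be the supremum of $D$ over admissible tuples of even functions. It is finite by (11), and the zero tuple shows that $\delta\ge0$.

(ii) *Doubling.* For $V\in\mathcal C$ define
$$V^x(y)=V\Big(\frac{x+y}{\sqrt2}\Big)+V\Big(\frac{x-y}{\sqrt2}\Big),\qquad\hat V(x)=F(V^x),$$
and similarly $\hat V_i(u)=F_i(V_i^u)$. Both $V^x(y)$ and $\Lambda(|x|^2+|y|^2)-V^x(y)$ are jointly convex in $(x,y)$. In particular $V^x\in\mathcal C$, and $V^x$ is even in $y$ for every $V$.

The function $\hat V$ is convex by Prékopa's theorem that marginals of log-concave functions are log-concave [18]. The function
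$$\Lambda|x|^2-\hat V(x)=\log\mathrm E\{\exp(\Lambda|x|^2-V^x(z))\}$$
is convex by Hölder's inequality. So $\hat V\in\mathcal C$, and $\hat V$ is even if $V$ is. The same holds for each $\hat V_i$.

If $\xi,\xi'$ are independent copies of a zero-mean Gaussian vector, then so are $(\xi'\pm\xi)/\sqrt2$. Consequently
$$F\big(\hat V(\cdot+\sqrt2\,\bar z)\big)=2F\big(V(\cdot+\bar z)\big),\qquad F_i(\hat V_i)=2F_i(V_i).$$
For the same reason, the measure associated with $\hat V_i$ is the law of $(Y+Y')/\sqrt2$, where $Y,Y'$ are independent with law $\mu_i$. Its mean is $\sqrt2\,\bar w_i$.

Now take an admissible tuple and let $x=\sum_iM_iu_i$. The tuple $(V^x,V_1^{u_1},\dots,V_k^{u_k})$ is admissible and even. By the definition of $\delta$,
$$\hat V(x)-\delta\le\sum_ic_i\hat V_i(u_i).$$
Therefore
$$(\hat V-\delta,\hat V_1,\dots,\hat V_k)\ \text{ is admissible, and its value of } D\text{ is } 2D-\delta. \tag{12}$$

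(iii) *Even tuples.* It is shown here that $\delta=0$. Adding constants $a_i$ to the $V_i$ and $\sum_ic_ia_i$ to $V$ preserves admissibility and $D$. Even tuples can thus be normalized by $V_i(0)=0$.

If a normalized even tuple has $D\ge0$, then admissibility and (11) give $-\Lambda\operatorname{tr}\Sigma\le V(0)\le0$. Also, every even $U\in\mathcal C$ satisfies $0\le U(x)-U(0)\le\Lambda|x|^2$. Any sequence of such tuples therefore consists of locally uniformly bounded convex functions, and has a locally uniformly convergent subsequence. The limit is even and admissible, and $D$ passes to the limit by dominated convergence. In particular, $\delta$ is attained.

By (12), doubling maps even maximizers to even maximizers. Iterate it from one of them, normalize, and extract a limit $(V,V_1,\dots,V_k)$. This limit is again a maximizer.

After $j$ iterations, the $i$-th measure is the law of a normalized sum of $2^j$ independent copies of a zero-mean vector with finite covariance. By the central limit theorem it converges weakly to a zero-mean Gaussian law. Along the subsequence, it also converges to the measure associated with $V_i$, by dominated convergence. Hence $V_i(u)=\frac12u^\top H_iu$, with $H_i\succeq0$ by convexity.

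For $\tau>0$, put $P_i=(H_i+\tau I)^{-1}$. Admissibility and (6) give $V(x)\le\frac12x^\top P^{-1}x$. By Property 1,
$$F(V)\le\tfrac12\log\det(I+P^{-1}\Sigma)\le\tfrac12\sum_ic_i\log\det\big((1+\tau)I+H_i\big).$$
As $\tau\to0$, the right-hand side tends to $\sum_ic_iF_i(V_i)$. Thus $\delta=0$.

(iv) *General tuples.* Since $\delta=0$, (12) shows that from any admissible tuple one obtains admissible tuples with values $2^jD$, for all $j$. These values are bounded above by (11), so $D\le0$. $\blacksquare$

The main inequality can now be stated. It does not depend on the coordinates chosen above.

**Proposition 2.** *Let $w_i\sim\mathcal N(0,I_{m_i})$ be jointly Gaussian, and let $c_i$ be sample weights for $M_1,\dots,M_k$. Let $W_i\subseteq\mathbb R^{m_i}$ be closed convex sets, with*
$$p_i=\Pr\{w_i\in W_i\}>0,\qquad\bar w_i=\mathrm E\{w_i\mid w_i\in W_i\}.$$
*Then*
$$\Pr\Big\{\sum_iM_iw_i\in\sum_iM_i(W_i-\bar w_i)\Big\}\ \ge\ \prod_ip_i^{\,c_i}. \tag{13}$$
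*In particular, this probability is at least the product of the $\min\{n,k\}$ smallest $p_i$.*

*Proof.* Work in the coordinates (5). Put $Z=\sum_iM_iW_i$ and
$$V=\Lambda\operatorname{dist}(\cdot,Z)^2,\qquad V_i=\Lambda\operatorname{dist}(\cdot,W_i)^2 .$$
These functions are convex. They belong to $\mathcal C$, because $|x|^2-\operatorname{dist}(x,Z)^2=\sup_{y\in Z}(2x^\top y-|y|^2)$ is convex, and likewise for $W_i$.

Formula (6) with $R_i=I$ gives
$$\Big|\sum_iM_i(u_i-v_i)\Big|^2\le\sum_ic_i|u_i-v_i|^2 .$$
Taking for $v_i$ the point of $W_i$ nearest to $u_i$ shows that the tuple is admissible. Write $\bar z_\Lambda$ for the shift in Property 2. That property yields
$$\mathrm E\big\{e^{-\Lambda\operatorname{dist}(z+\bar z_\Lambda,\,Z)^2}\big\}\ge\prod_i\mathrm E\{e^{-V_i(w_i)}\}^{c_i}\ge\prod_ip_i^{\,c_i}.$$

As $\Lambda\to\infty$, dominated convergence gives $\bar z_\Lambda\to\bar z=\sum_iM_i\bar w_i$. The integrand on the left is at most one, and tends to zero whenever $z+\bar z$ is outside the closure of $Z$. By Fatou's lemma, (13) holds with the closure of $K=Z-\bar z$ in place of $K$.

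Each $\bar w_i$ is interior to $W_i$, since otherwise the conditional law would be carried by a supporting hyperplane. Hence the origin is interior to $K$, and each ray from the origin meets the boundary of $K$ at most once. That boundary therefore has probability zero under every zero-mean Gaussian law, which proves (13).

The last claim follows by choosing $c=c^*$, for which $c_i\le1$ and $\sum_ic_i\le n$. $\blacksquare$

**Remark 2.** For symmetric sets $\bar w_i=0$. The form in the Introduction follows by writing $X_i=M_iw_i$ and taking $W_i=\{u:M_iu\in K_i\}$. Two classical inequalities are special cases, for convex sets with $\bar w_i=0$.

* If the $M_i$ embed the spaces $\mathbb R^{m_i}$ in their direct sum, then $c_i=1$ and (13) reads $\Pr\{w_i\in W_i\ \forall i\}\ge\prod_ip_i$. This is the Gaussian correlation inequality [19,17].
* Let $M_i=c_iU_i$ with $U_i^\top U_i=I$ and $\sum_ic_iU_iU_i^\top=I$, and let $w_i=U_i^\top g$ with $g\sim\mathcal N(0,I_n)$. Then $z=g$, and (13) is the Gaussian form of Barthe's geometric inequality [2] for these sets.

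### 3.1 Probabilistic reachable sets

From now on, $W\subseteq\mathbb R^m$ is a closed convex confidence region, and
$$p=\Pr\{w_0\in W\}>0,\qquad\bar w=\mathrm E\{w_0\mid w_0\in W\},\qquad W_0=W-\bar w .$$
Definitions 2 and 3 are those used in [6].

**Definition 2 (Probabilistic reachable sets).** Sets $\Omega_k$ are probabilistic reachable sets with violation level $\epsilon$ if $\Pr\{x_k\in\Omega_k\}\ge1-\epsilon$ for all $k\ge1$ whenever $x_0\in\Omega_0$.

**Proposition 3.** *Under Assumption 1, let $x_0=0$ and define*
$$\mathcal R_0=\{0\},\qquad\mathcal R_{k+1}=A\mathcal R_k+BW_0 .$$
*Then, for all $k\ge1$,*
$$\Pr\{x_k\in\mathcal R_k\}\ge p^{\nu_k}\ge p^n. \tag{14}$$
*Thus the $\mathcal R_k$ are probabilistic reachable sets with violation level $1-p^n\le n(1-p)$. For every output matrix $C$, moreover, $\Pr\{Cx_k\in C\mathcal R_k\}\ge p^{\operatorname{rank}C}$.*

*Proof.* Note that $x_k=\sum_{j<k}A^jBw_{k-1-j}$ and $\mathcal R_k=\sum_{j<k}A^jBW_0$. Apply Propositions 1 and 2 to the matrices $A^jB$, and then to the matrices $CA^jB$. $\blacksquare$

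### 3.2 Probabilistic invariant sets

**Definition 3 (Probabilistic invariant set).** A set $\Omega$ is probabilistic invariant with violation level $\epsilon$ if $\Pr\{x_k\in\Omega\}\ge1-\epsilon$ for all $k\ge1$ whenever $x_0\in\Omega$.

**Proposition 4.** *Under Assumption 1, let $\Omega$ be a Borel set, not necessarily convex, such that*
$$A\Omega+BW_0\subseteq\Omega. \tag{15}$$
*If $x_0\in\Omega$ almost surely, then $\Pr\{x_k\in\Omega\}\ge p^{\nu_k}\ge p^n$ for all $k\ge1$. In particular, $\Omega$ is probabilistic invariant with violation level $1-p^n$. The initial state may depend on the disturbance.*

*Proof.* As in [6, Property 3], induction on (15) gives $A^k\Omega+\mathcal R_k\subseteq\Omega$. Write $x_k=A^kx_0+z_k$, with $z_k$ the forced response. Then $z_k\in\mathcal R_k$ implies $x_k\in\Omega$, and (14) applies. $\blacksquare$

For symmetric regions, Assumption 1 can be relaxed.

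**Corollary 2.** *Let $W$ be symmetric. The bound $p^n$ in Propositions 3 and 4 also holds in each of the following cases.*

(i) *The process is zero-mean Gaussian with $\mathrm E\{w_kw_k^\top\}\preceq I$, and $p$ is the $\mathcal N(0,I)$ probability of $W$.*

(ii) *Given a random variable $\theta$, the process is zero-mean Gaussian with a sample covariance $S(\theta)\succ0$ that does not depend on $k$, and $p=\Pr\{w_0\in W\}$.*

*Proof.* It suffices to bound $\Pr\{z_k\in\mathcal R_k\}$.

(i) Add independent zero-mean Gaussian noise to each sample, so that its covariance becomes $I$. By Anderson's inequality [1], this does not increase the probability of the symmetric convex set $\mathcal R_k$.

(ii) Let $p(\theta)=\Pr\{w_0\in W\mid\theta\}$. Apply Proposition 3 conditionally, with $BS(\theta)^{1/2}$ and $S(\theta)^{-1/2}W$ in place of $B$ and $W$. Jensen's inequality gives $\Pr\{z_k\in\mathcal R_k\}\ge\mathrm E\{p(\theta)^n\}\ge p^n$. $\blacksquare$

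Case (ii) includes Student processes, even those without a finite variance.

The last proposition shows that the level is exact, and that two of the hypotheses are needed.

**Proposition 5.**

(i) *For every $n\ge1$ and $p\in(0,1)$, there are a stable system, independent samples and a symmetric region for which Propositions 3 and 4 hold with probability exactly $p^n$, for all $k\ge n$.*

(ii) *Let $(A,B)$ be any controllable pair with $m=1$, let the samples be independent, and let $W=[-t,t]$. For each $k\ge n$, the ratio $\log\Pr\{x_k\in\mathcal R_k\}/\log p$ tends to $n$ as $t\to0$.*

(iii) *The bound $p^n$ can fail if $W$ is used in place of $W_0$. It can also fail if the samples are Gaussian individually but not jointly.*

*Proof.* (i) Take the delay line $x_k=(w_{k-1},\dots,w_{k-n})^\top$, with $W=[-t,t]$ and $2\Phi(t)-1=p$. The cube $\Omega=[-t,t]^n$ satisfies (15) and equals $\mathcal R_k$ for $k\ge n$. Its probability is $p^n$.

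(ii) The state has a continuous positive density, and $\mathcal R_k$ is $t$ times a fixed convex body. So $\Pr\{x_k\in\mathcal R_k\}\sim\kappa t^n$ for some $\kappa>0$, while $p\sim t\sqrt{2/\pi}$.

(iii) Take the delay line with $n=2$ and $p\in(1/2,1)$. Then $\mathcal R_2$, built from $W$, is $W\times W$.

For the first claim, let $W=(-\infty,\Phi^{-1}(p)]$ and $w_{k+1}=-w_k$. For the second, let $W$ be a symmetric interval of probability $p$. Couple $|w_0|$ and $|w_1|$ through the quantiles $U$ and $1-U$, with $U$ uniform on $(0,1)$, and give them independent random signs.

In both cases the events $w_0\notin W$ and $w_1\notin W$ are disjoint. Hence $\Pr\{x_2\in W\times W\}=2p-1<p^2$. $\blacksquare$

Proposition 5 concerns the worst case. No claim is made that $p^{\nu_k}$ is optimal for each particular system and region.

## 4 Numerical examples

Both examples are direct evaluations of the formulas above.

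### 4.1 Scalar disturbance

Let $m=1$ and $W=[-t,t]$. By Propositions 3 and 4, the violation level $\epsilon$ is guaranteed, for every system and every correlation, if
$$t=\Phi^{-1}\Big(\frac{1+(1-\epsilon)^{1/n}}2\Big)\le\sqrt{2\log(n/\epsilon)} .$$
By Proposition 5(i), no smaller $t$ works for all systems.

A correlation bound in the sense of [6] always satisfies $\Gamma_w\succeq BB^\top$. The disturbance set $\mathbb B(\Gamma_w,r)$ used there thus contains $B[-\sqrt r,\sqrt r]$, with $r=n/\epsilon$. The table compares the half-widths for $\epsilon=0.05$. It also shows the value of $\sqrt r$ when $r$ is lowered to the $\chi_n^2$ quantile, as is customary for Gaussian noise.

| $n$ | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| $\sqrt{n/\epsilon}$ | 6.32 | 10.00 | 14.14 | 31.62 | 44.72 |
| root of the $\chi_n^2$ quantile | 2.45 | 3.33 | 4.28 | 8.22 | 11.15 |
| $t$ | 2.24 | 2.57 | 2.80 | 3.28 | 3.47 |

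The required half-width grows like $\sqrt{\log n}$ instead of $\sqrt n$.

### 4.2 Box confidence region

Consider the data of [6, Section 4.1],
$$A=\begin{bmatrix}0.25&0\\0.1&0.3\end{bmatrix},\qquad\Gamma=\begin{bmatrix}7.8381&-2.3983\\-2.3983&4.2422\end{bmatrix},\qquad B=\Gamma^{1/2}.$$
The eigenvalues of $\Gamma^{-1}A\Gamma A^\top$ are approximately $0.0459$ and $0.1227$. Corollary 1 applies with $a=0.214$ and $b=0.351$, and gives $\nu_k\le1.34$ for all $k$.

Choose $BW=[-5.80,5.80]\times[-4.27,4.27]$. Each half-width exceeds $2.07$ standard deviations, so the correlation inequality gives $p\ge(2\Phi(2.07)-1)^2>0.9245$. Hence $p^{1.34}>0.9$. The box
$$\Omega=[-7.74,7.74]\times[-7.21,7.21]$$
satisfies (15). It is therefore probabilistic invariant with violation level $0.1$ for every zero-mean Gaussian disturbance with sample covariance $\Gamma$.

The ellipsoid given in [6] for the same level uses a known exponential decay of the correlation. It has area $235$ and extends to $\pm10.45$ and $\pm7.75$ in the two coordinates. The box has area $223$ and uses no information on the correlation.

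## 5 Conclusions

For zero-mean Gaussian processes with a common sample covariance, a robust design based on a recentered closed convex confidence region of probability $p$ guarantees probability $p^n$ at each time. This holds for every horizon and every correlation, and it cannot be improved in general. Any robust set algorithm can thus be used for the probabilistic problem, by choosing $p=(1-\epsilon)^{1/n}$. Finding the best exponent for a given system with several disturbance inputs remains open.
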